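# A counting proof of the breakdown point bound for trimmed likelihood estimators and related estimators

Claude

*Autonomous unpublished manuscript*

## Summary

Müller and Neykov (2003) proved a lower bound for the breakdown point of estimators whose objective function lies between two constant multiples of the $h$-th smallest negative log-likelihood. If the lower constant is positive and the negative log-likelihoods are $d$-full, the bound is $\frac1N\min\{N-h+1,h-d+1\}$. We prove it in one paragraph by counting unchanged observations. The proof uses no lemma and no sequences, and it holds in every topological parameter space. We also shorten the proof that the bound is attained at the least favourable regular sample in grouped logistic regression, where the numbers of trials may be contaminated, and in log-linear models. There a nonexistent estimate counts as breakdown.

*Key words:* Breakdown point, $d$-fullness, trimmed likelihood estimator, logistic regression, log-linear model

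*AMS subject classification:* Primary 62F35, secondary 62J12

## 1 Introduction

Let $y=(y_1,\ldots,y_N)\in\mathcal Y^N$ be a sample of independent observations with densities $f_n(y_n,\theta)$, $\theta\in\Theta$. We call $l_n(y,\theta):=-\log f_n(y_n,\theta)$ the $n$-th loss and write $l_{(1)}(y,\theta)\le\ldots\le l_{(N)}(y,\theta)$ for the ordered losses. For $1\le h\le N$ and weights $w_n\ge0$ with $w_h>0$, the weighted trimmed likelihood estimator is

$$WTL_h(y):=\arg\min_\theta\sum_{n=1}^h w_n\,l_{(n)}(y,\theta).$$

Unit weights give the trimmed likelihood estimator $TL_h$. For normal errors with known variance, this is the least trimmed squares estimator of Rousseeuw (1984).

Vandev (1993) introduced $d$-fullness to study the breakdown points of such estimators, and Vandev and Neykov (1998) applied it under restrictions on $N$ and $h$. Müller and Neykov (2003), cited below as MN, removed these restrictions and admitted more general objective functions. Their Theorem 1 is the source of all lower bounds in their paper. The technique was reviewed by Neykov and Müller (2003), generalized by Dimova and Neykov (2004), and combined with general upper bounds by Müller (2013).

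The proof in MN has three stages. A lemma places the $h$-th contaminated loss between the $d$-th and the $N$-th original loss. A comparison of objective values then bounds $l_{(d)}$ at the estimate. Finally, $l_{(d)}$ is shown to be sub-compact by contradiction, with two passages to subsequences.

In this paper we never order the original losses. We only count the observations whose loss is below one fixed level, and this puts the estimate directly into one of the sets that $d$-fullness controls. The lemma and the third stage then become unnecessary.

The comparison of objective values is retained from MN. Comparing with a fixed parameter value and counting unchanged observations are familiar from least trimmed squares, see Rousseeuw and Leroy (1987). What is offered here is a shorter route to a known theorem, and no priority is claimed for these elementary devices. The detailed comparison is with the March 2001 manuscript of MN, whose numbering we use. The proofs in the other papers on $d$-fullness were not available for such a comparison.

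Section 2 contains the main theorem and two examples concerning its assumptions. Section 3 derives the fullness parameter in generalized linear models without dispersion parameter. Section 4 treats logistic regression and log-linear models together.

## 2 Breakdown points in general models

Let $\Theta$ be a topological space with interior $\operatorname{int}(\Theta)$. As in MN, the losses are real valued. Their only other property used in Theorem 1, besides the stated assumptions, is that $l_n(y,\theta)$ depends on $y$ only through $y_n$. The following definitions are those of MN.

**Definition 1.** *Let $\mathcal Y_M(y)$ consist of the samples that differ from $y$ in at most $M$ observations. The breakdown point $\epsilon^*(S,y)$ of an estimator $S$ is $M/N$, where $M$ is the least number for which no compact subset of $\operatorname{int}(\Theta)$ contains all values $S(\overline y)$, $\overline y\in\mathcal Y_M(y)$.*

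**Definition 2.** *A function $\gamma:\Theta\to\mathbb R$ is sub-compact if each set $\{\theta;\ \gamma(\theta)\le C\}$, $C\in\mathbb R$, lies in a compact subset of $\operatorname{int}(\Theta)$. Functions $\gamma_1,\ldots,\gamma_N$ form a $d$-full set if $\max_{n\in I}\gamma_n$ is sub-compact for every $I\subset\{1,\ldots,N\}$ with $d$ elements.*

Consider an estimator $S(y):=\arg\min_\theta s(y,\theta)$ such that, for constants $\alpha>0$ and $\beta\in\mathbb R$,

$$\alpha\,l_{(h)}(\tilde y,\theta)\le s(\tilde y,\theta)\le\beta\,l_{(h)}(\tilde y,\theta)\qquad\text{for all }\tilde y\in\mathcal Y^N,\ \theta\in\Theta.\tag{1}$$

Minimizers are assumed to exist, and each of them counts as a value of $S$. MN write $\alpha\ne0$, but their proof needs $\alpha>0$, and Example 1 shows that the statement is false otherwise.

**Theorem 1** (MN, Theorem 1). *If $S$ satisfies (1) and $\{l_n(y,\cdot);\ n=1,\ldots,N\}$ is $d$-full, then*

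$$\epsilon^*(S,y)\ge\frac1N\min\{N-h+1,\ h-d+1\}.$$

**Proof.** We may assume $M:=\min\{N-h,h-d\}\ge0$. Fix $\theta_0\in\Theta$ and set $B:=\max_n l_n(y,\theta_0)$ and $C:=|\beta B|/\alpha$. Let $\overline y\in\mathcal Y_M(y)$ and let $\widehat\theta$ minimize $s(\overline y,\cdot)$. At least $N-M\ge h$ observations are unchanged, so $l_{(h)}(\overline y,\theta_0)\le B$. For $\beta\ge0$ this gives

$$\alpha\,l_{(h)}(\overline y,\widehat\theta)\le s(\overline y,\widehat\theta)\le s(\overline y,\theta_0)\le\beta B\le\alpha C,$$

while for $\beta<0$ condition (1) alone forces $l_{(h)}\le0\le C$. Thus at least $h$ of the losses $l_n(\overline y,\widehat\theta)$ are at most $C$, and at least $h-M\ge d$ of these belong to unchanged observations. Hence

$$\widehat\theta\in\bigcup_{\operatorname{card}I=d}\Big\{\theta;\ \max_{n\in I}l_n(y,\theta)\le C\Big\}.\tag{2}$$

This finite union does not depend on $\overline y$. By $d$-fullness each of its members lies in a compact subset of $\operatorname{int}(\Theta)$, and therefore so does the union. ■

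Note that the only topological fact used is that a finite union of compact sets is compact. The argument of MN passes between compactness and sequential compactness, which is justified in metric spaces but not in all topological spaces. The proof above covers the theorem in its stated generality.

Note also that (2) was derived for every $\widehat\theta$ with $s(\overline y,\widehat\theta)\le s(\overline y,\theta_0)$. So if $\Theta=\mathbb R^p$ and $s(\overline y,\cdot)$ is continuous, these $\widehat\theta$ form a nonempty compact set, and a minimizer exists automatically.

**Theorem 2.** *Suppose that the losses are bounded below, uniformly in the sample and the parameter, and that $\{l_n(y,\cdot);\ n=1,\ldots,N\}$ is $d$-full. Then the bound of Theorem 1 holds for $WTL_h$. For $\lfloor\frac{N+d}2\rfloor\le h\le\lfloor\frac{N+d+1}2\rfloor$ this bound equals $\frac1N\lfloor\frac{N-d+2}2\rfloor$.*

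**Proof.** Adding one constant to all losses changes neither $WTL_h$ nor $d$-fullness, so we may take them nonnegative. Then (1) holds with $\alpha=w_h$ and $\beta=\sum_{n=1}^h w_n$. The last assertion follows by inserting the values of $h$. ■

Theorem 2 of MN is stated without a lower bound on the losses. The following examples show that neither this assumption nor $\alpha>0$ can simply be omitted.

**Example 1 (Negative $\alpha$).** In the normal location model with variance one, the losses are 1-full and exceed $\frac12$. Hence $s(y,\theta):=\min\{|\theta-\frac1N\sum_n y_n|,\frac12\}$ satisfies $-l_{(h)}\le s\le l_{(h)}$. Its minimizer is the mean. For $N=3$ and $h=2$ the breakdown point is $1/3$, whereas the bound would be $2/3$.

**Example 2 (Losses that are unbounded below).** The Cauchy scale model has $l_n(y,\sigma)=\log\big(\pi(\sigma+y_n^2/\sigma)\big)$ for $\sigma\in(0,\infty)$. Take $N=7$, $h=4$ and $y=(1,\ldots,1)$. The losses are 1-full, so the bound would be $4/7$.

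Replace three observations by $\delta>0$. At $\sigma=\delta$ the objective function of $TL_4$ is at most

$$3\log(2\pi\delta)+\log\big(\pi(\delta+1/\delta)\big),$$

which tends to $-\infty$ as $\delta\to0$. Since $l_n\ge\log(\pi\sigma)$, the objective function is bounded below on each compact subset of $(0,\infty)$, uniformly in $\delta$. So the estimate leaves every such subset, and $\epsilon^*(TL_4,y)\le3/7$. This is the known collapse of the Cauchy scale estimate at tied observations, compare Copas (1975). It does not affect Theorem 1, because (1) fails here.

## 3 Application to generalized linear models without dispersion parameter

Now let $\Theta=\mathbb R^p$ and $l_n(y,\theta)=\gamma_{y_n}(x_n^\top\theta)$, with functions $\gamma_z:\mathbb R\to\mathbb R$ and a fixed design $X=(x_1,\ldots,x_N)^\top$. Following Müller (1995), set

$$\mathcal N(X):=\max_{\theta\ne0}\operatorname{card}\{n;\ x_n^\top\theta=0\}.$$

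The next proof rests on the same rank argument as that of MN.

**Theorem 3** (MN, Theorem 3). *If $\gamma_{y_1},\ldots,\gamma_{y_N}$ are sub-compact, then $\{l_n(y,\cdot);\ n=1,\ldots,N\}$ is $(\mathcal N(X)+1)$-full.*

**Proof.** Let $I$ have $\mathcal N(X)+1$ elements. The linear map $\theta\mapsto(x_n^\top\theta)_{n\in I}$ is then injective, so it has a linear left inverse. It sends $\{\theta;\ \max_{n\in I}l_n(y,\theta)\le C\}$ into the bounded set $\prod_{n\in I}\{\eta;\ \gamma_{y_n}(\eta)\le C\}$. Applying the left inverse shows that the former set is bounded. ■

## 4 Logistic regression and log-linear models

In logistic regression an observation $z=(u,v)$ records $u$ successes in $v\ge1$ trials. As in MN, both numbers may be contaminated. In a log-linear model $z$ is a Poisson count. The two losses are

$$\gamma_{(u,v)}(\eta)=-u\eta+v\log(1+e^\eta)-\log\tbinom vu,\qquad \gamma_z(\eta)=-z\eta+e^\eta+\log z!\,.$$

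Both are continuous and positive. Call an observation *regular* if $0<u<v$ or $z>0$, respectively. Its loss is then sub-compact. Let $\mathcal Y^*$ be the set of samples of regular observations.

We use three special kinds of observation, giving the logistic case first each time.

- **(a)** For $z^\circ=(1,2)$ or $z^\circ=1$, the loss attains its minimum $m>0$ at $\eta=0$.
- **(b)** For $z^-=(0,1)$ or $z^-=0$, the loss tends to $0$ as $\eta\to-\infty$.
- **(c)** For $z_k=(k,k)$ or $z_k=k$, the loss is $a_k+k\varphi(\eta)+\psi(\eta)$, where $(a_k,\varphi,\psi)$ is $(0,\log(1+e^{-\eta}),0)$ or $(\log k!,-\eta,e^\eta)$. In both cases $\varphi$ is strictly decreasing, and the loss tends to $\infty$ with $k$, uniformly on bounded sets.

In this section a sample without a minimizer counts as a breakdown, as it implicitly does in the upper bounds of MN. We assume $h\ge\mathcal N(X)$, since the right side of the following formula is negative otherwise.

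**Theorem 4** (MN, Theorems 4 and 5). *In both models, for $h\ge\mathcal N(X)$,*

$$\min_{y\in\mathcal Y^*}\epsilon^*(WTL_h,y)=\frac1N\min\{N-h+1,\ h-\mathcal N(X)\}.$$

**Proof.** Theorems 2 and 3 give the lower bound, and the second note after Theorem 1 gives the required existence of minimizers. For the upper bound take $y=(z^\circ,\ldots,z^\circ)\in\mathcal Y^*$, and let $s$ be the objective function of $WTL_h$.

*Case 1: $M:=h-\mathcal N(X)\le N-h$.* Choose $\theta_1\ne0$ orthogonal to exactly $\mathcal N(X)$ of the $x_n$. The other $N-\mathcal N(X)\ge2M$ values $x_n^\top\theta_1$ are nonzero. After changing the sign of $\theta_1$ if necessary, at least $M$ of them are negative. Form $\overline y$ by replacing $M$ such observations by $z^-$.

Fix any $\theta$. At $\theta$ all losses are positive, and all but at most $M$ of them are at least $m$. At $k\theta_1$, the $M$ contaminated losses tend to $0$ as $k\to\infty$, and $h-M$ further losses equal $m$. So for all large $k$,

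$$l_{(j)}(\overline y,k\theta_1)\le l_{(j)}(\overline y,\theta),\qquad j=1,\ldots,h.$$

Indeed, for $j\le M$ the left side tends to $0$, and for $M<j\le h$ the number $m$ lies between the two sides. If $\theta$ minimizes $s(\overline y,\cdot)$, then so does $k\theta_1$ for all large $k$. The set of minimizers is therefore empty or unbounded.

*Case 2: $M:=N-h+1\le h-\mathcal N(X)$.* Here $\mathcal N(X)<N$, so there is a set $J$ of $M$ indices containing some $n$ with $x_n\ne0$. Then $g(\theta):=\max_{n\in J}x_n^\top\theta$ is unbounded above. Form $\overline y^k$ by replacing the observations in $J$ by $z_k$.

Let $K\subset\mathbb R^p$ be nonempty and bounded, and choose $\theta_1$ with $g(\theta_1)>R:=\sup_K g$. For large $k$, the $h-1$ unchanged losses are the smallest ones throughout $K\cup\{\theta_1\}$. By (c), uniformly on this set,

$$s(\overline y^k,\theta)=w_h\big(a_k+k\,\varphi(g(\theta))\big)+O(1).$$

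Consequently

$$\inf_{\theta\in K}s(\overline y^k,\theta)-s(\overline y^k,\theta_1)\ge w_h\,k\,\big(\varphi(R)-\varphi(g(\theta_1))\big)+O(1)\longrightarrow\infty,$$

so $K$ contains no minimizer for large $k$.

In each case $M=\min\{N-h+1,h-\mathcal N(X)\}$ replacements cause breakdown. ■

The direction $\theta_1$ and the outliers without successes in Case 1 come from MN. Starting from a constant sample removes their comparison of two different minimal losses, including the estimate of $\log z!$. Case 2 replaces their use of the likelihood equations and of the breakdown point of the untrimmed estimator.
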